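# THE SIZE OF CONJUGATE FAMILIES OF CRITICAL VARIATIONS IN OPTIMAL CONTROL PROBLEMS WITH INTEGRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The second order conditions of Warga and of Kazemi-Dehkordi and Shin provide one multiplier for a set of critical variations whose mixed second variations vanish or have prescribed signs. We study how large such a set can be guaranteed to be. Consider $M$ integral equalities and $N$ integral inequalities, and put $d=\lfloor (M+N)/2\rfloor+1$. For all $M,N$ we construct a problem with critical subspaces of arbitrarily large dimension $n$ in which no such set has more than $n/d$ linearly independent elements. Conversely, every $n$-dimensional critical subspace contains such a set with at least $n/d-2$ independent elements, provided that $M+N$ is even or that the second variations have no common nontrivial zero in the subspace.

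The underlying result is algebraic. Any $k$ real quadratic forms in $n$ variables are simultaneously diagonalizable on a subspace of dimension at least $\lceil n/e\rceil-2$, where $e=\lfloor k/2\rfloor+1$, and no more than $\lceil n/e\rceil$ can be guaranteed. The value $\lceil n/e\rceil$ is exact for real forms when $e$ is a power of two, and for Hermitian forms always.

## 1. INTRODUCTION

Kazemi-Dehkordi and Shin [1], following Warga [2], gave second order necessary conditions in which one multiplier serves a whole set $Y_{\alpha\beta}$ of critical variations. The price is a hypothesis, called $(\beta)$, on every pair of distinct elements of the set. Their mixed second variations must vanish for the equality constraints and be nonpositive for the cost and the inequality constraints. The gain over conditions with a separate multiplier for each variation therefore depends on how large a set can satisfy $(\beta)$. This question is not treated in [1].

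Our goal is to measure that size inside a given $n$-dimensional space of critical variations, such as one obtained by discretizing the control. This leads to a question about $k$ symmetric bilinear forms on $\mathbb R^n$: how many independent vectors can be made pairwise conjugate for all the forms at once?

Choosing the vectors one at a time gives about $n/k$ of them. For Hermitian forms this is the bound of Knill, Laflamme and Viola [3] on classical codes for general quantum noise. We show that the correct divisor is $\lfloor k/2\rfloor+1$, over both the real and the complex numbers.

The closest topological work that we know is that of Blagojević and Karasev [4]. They give mod 2 criteria for the existence of orthonormal frames on which several odd symmetric functions of two vectors vanish, and Lemma 5.4 below is an argument of their type. The basic mod 2 criterion is that $\prod_{i<j}(\xi_i+\xi_j)^{k+1}$ be nonzero modulo the $\xi_i^n$. It gains nothing over successive choice when $k+1$ is a power of two. To treat every $k$, we seek the real vectors in pairs, which produces an integer obstruction that is a multiple of Dyson's constant term [5]. Euler classes were used earlier by Dol'nikov and Karasev [6] to find subspaces on which forms are round. Our examples are a vector-valued variant of polynomial multiplication, which Hopf [7] used as a nonsingular symmetric bilinear map. For the opposite problem, diagonalizing forms by enlarging the space, see [8].

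These results concern the reach of hypothesis $(\beta)$. By different means, and without control restrictions, the index theorems give a multiplier that works on a subspace of codimension bounded by the number of constraints; see Arutyunov [9]. Our examples show that no choice of $Y_{\alpha\beta}$ need span a subspace that large.

Section 2 describes the control problem, and Section 3 fixes notation and assumptions. The theorems are stated in Section 4. Section 5 contains the lemmas on systems of forms, from which the theorems are deduced in Section 6. Section 7 records what remains open.

## 2. STATEMENT OF THE PROBLEM

Let $I=[t_1,t_2]$, let $X\subseteq\mathbb R^p$ and $U\subseteq\mathbb R^m$ be open, and let $\mathbf U$ be a set of measurable functions from $I$ to $U$. The state corresponding to $u\in\mathbf U$ solves

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(t_1)=x_1. \tag{1}$$

Define

$$F_i(u):=\int_I\Psi_i(t,x(t),u(t))\,dt,\qquad i=0,1,\dots,M+N.$$

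The problem is to minimize $F_0$ subject to (1) and

$$F_i(u)=0\quad(1\le i\le M),\qquad F_i(u)\le0\quad(M<i\le M+N). \tag{2}$$

## 3. NOTATION AND ASSUMPTIONS

**Assumptions**

A1. The functions $f$ and $\Psi_i$ are measurable in $t$ and $C^2$ in $(x,u)$.

A2. These functions and their derivatives in $(x,u)$ up to order two are bounded by an integrable function of $t$.

A3. $U$ is convex.

Let $(\bar x,\bar u)$ be an optimal pair. A bar denotes evaluation along it. For $v\in L_\infty(I,\mathbb R^m)$, let $y_v$ solve $\dot y=\bar f_xy+\bar f_uv$, $y(t_1)=0$. Put $H^i:=\Psi_i+\lambda_i^Tf$, where $-\dot\lambda_i^T=\bar H^i_x$ and $\lambda_i(t_2)=0$. The second variation of $F_i$ is the symmetric bilinear form

$$B_i(v,w):=\int_I\Big[\bar H^i_{xx}(y_v,y_w)+\bar H^i_{xu}(y_v,w)+\bar H^i_{xu}(y_w,v)+\bar H^i_{uu}(v,w)\Big]dt. \tag{3}$$

The second order condition for a multiplier $l$ and a variation $v$ reads $\sum_il_iB_i(v,v)\ge0$.

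A *critical subspace* is a finite-dimensional subspace $V\subseteq L_\infty(I,\mathbb R^m)$ on which the first variations of all the $F_i$ vanish, and such that $\bar u+v\in\mathbf U$ for all small $v\in V$. We call $V$ *nondegenerate* if no nonzero $v\in V$ satisfies $B_i(v,v)=0$ for all $i$. This holds, for example, if each nonzero $v\in V$ satisfies the second order condition strictly for some multiplier.

Vectors $v_1,\dots,v_s$ are *conjugate* for a system of symmetric or Hermitian forms if $B(v_i,v_j)=0$ for every form $B$ of the system and all $i\ne j$.

## 4. MAIN RESULTS

A set of variations satisfies $(\beta)$ if any two distinct elements $v,w$ of it satisfy

$$B_i(v,w)=0\quad(1\le i\le M),\qquad B_i(v,w)\le0\quad(i=0\text{ and }M<i\le M+N). \tag{$\beta$}$$

For a critical subspace $V$, let $c_\beta(V)$ be the largest size of a linearly independent subset of $V$ satisfying $(\beta)$. Let $c(V)$ be the largest size of a linearly independent subset that is conjugate for $B_0,\dots,B_{M+N}$. Then $c(V)\le c_\beta(V)$. A multiplier common to a conjugate family is also common to its linear span. Throughout,

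$$d:=\lfloor (M+N)/2\rfloor+1 .$$

**Remark 4.1.** In [1, (8)], condition $(\beta)$ is printed with only the terms $\bar\Psi_{ixx}$ and $\bar\Psi_{iuu}$. We use the full forms (3), since the common multiplier theorem fails under the literal reading. To see this, take $\dot x=u\in\mathbb R^2$ and $x(0)=0$, and minimize $-|x(1)|^2$ subject to $x_1(1)^2-x_2(1)^2=x_1(1)x_2(1)=0$. All three functionals are integrals of functions bilinear in $(x,u)$, so the printed condition is vacuous. The control $\bar u=0$ is optimal, but no nontrivial combination of the three forms with $l_0\ge0$ is positive semidefinite. Theorems 4.1 and 4.2 hold, with the same proofs, under either reading.

The first theorem limits the size of $Y_{\alpha\beta}$.

**Theorem 4.1.** Let $M,N\ge0$. In each case below there is a problem (1)–(2) with $m$ controls and autonomous polynomial data, satisfying A1–A3, whose unique optimal control is $\bar u=0$. For every finite-dimensional space $S\subseteq L_\infty(I,\mathbb R)$, the space $V=S^m$ is a critical subspace of dimension $n=m\dim S$ and has the stated property.

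(a) $m=d$, and $c_\beta(V)=c(V)=n/d$.

(b) $m=d$, the form $B_0$ is positive definite, and $c(V)=n/d$.

(c) If $M+N$ is odd: $m=d+1$, and $c(V)=n/(d+1)$.

The second theorem shows that these examples are extremal up to two variations, in the cases it specifies.

**Theorem 4.2.** Assume A1–A3, and let $V$ be a critical subspace of dimension $n$. If $M+N$ is even or $V$ is nondegenerate, then

$$c_\beta(V)\ge c(V)\ge\lceil n/d\rceil-2 .$$

In the remaining case, $c_\beta(V)\ge c(V)\ge\lceil n/(d+1)\rceil-2$.

For the algebraic statement, let $\sigma_{\mathbb R}(n,k)$ be the largest $s$ such that every system of $k$ symmetric bilinear forms on $\mathbb R^n$ has $s$ linearly independent conjugate vectors. Define $\sigma_{\mathbb C}(n,k)$ in the same way for Hermitian forms on $\mathbb C^n$.

**Theorem 4.3.** Let $n,k\ge1$ and $e=\lfloor k/2\rfloor+1$. Then:

(i) $\lceil n/e\rceil-2\le\sigma_{\mathbb R}(n,k)\le\lceil n/e\rceil$.

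(ii) $\sigma_{\mathbb R}(n,k)=\lceil n/e\rceil$ if $e$ is a power of two.

(iii) $\sigma_{\mathbb C}(n,k)=\lceil n/e\rceil$.

In all three lower bounds, the vectors can be chosen orthonormal for any prescribed inner product.

**Remark 4.2.** A limitation of the same order holds for almost all data. Let $D$ be the dimension of the space of systems of $k$ real forms. The pairs consisting of $s$ independent lines and a system for which they are conjugate form a manifold of dimension $s(n-1)+D-k\binom s2$. If this is less than $D$, the projection of that manifold to the space of systems has measure zero. Hence almost every system has at most $1+2(n-1)/k$ independent conjugate vectors.

**Remark 4.3.** Let $\mathcal E$ be a space of complex $n\times n$ matrices, of dimension at most $D$, which contains the identity and is closed under adjoints. In [3], $\lceil n/D\rceil$ orthonormal vectors are found with $\langle Ez_i,z_j\rangle=0$ for all $E\in\mathcal E$ and $i\ne j$. For $D\ge2$, Theorem 4.3(iii) with $k=D-1$ raises this number to $\lceil n/\lceil D/2\rceil\rceil$ and shows that no larger number can be guaranteed.

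## 5. CONJUGATE VECTORS FOR SYSTEMS OF FORMS

In this section $e$, $r$ and $s$ are positive integers. We use two standard facts from topology [10].

T1. Let $L_i$ be the tautological line bundle of the $i$th factor of $(\mathbb{CP}^{n-1})^s$, and put $\xi_i=c_1(L_i^*)$. The integral cohomology ring of this product is $\mathbb Z[\xi_1,\dots,\xi_s]/(\xi_1^n,\dots,\xi_s^n)$. If a direct sum of complex line bundles has a section without zeros, then the product of their first Chern classes vanishes.

T2. Let a real vector bundle over a closed manifold have rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

**Lemma 5.1.** The coefficient of $(\xi_1\cdots\xi_s)^{e(s-1)}$ in $\prod_{i<j}(\xi_i-\xi_j)^{2e}$ is not zero.

**Proof.** On the torus $|\xi_1|=\dots=|\xi_s|=1$ we have $(\xi_i-\xi_j)^2=-\xi_i\xi_j|\xi_i-\xi_j|^2$. Up to sign, the coefficient is therefore the mean of $\prod_{i<j}|\xi_i-\xi_j|^{2e}$ over the torus, which is positive. ∎

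This mean is Dyson's constant term [5]. We do not need its value.

**Lemma 5.2.** If $n\ge e(s-1)+1$, then any $2e$ Hermitian forms on $\mathbb C^n$ have $s$ nonzero conjugate vectors, not necessarily distinct.

**Proof.** Passing to a subspace, assume that $n=e(s-1)+1$. For each form $B$ and each $i<j$, the expression $B(z_i,z_j)$ is linear in $z_i$ and antilinear in $z_j$. It defines a section of $L_i^*\otimes\overline{L_j}^{\,*}$ over $(\mathbb{CP}^{n-1})^s$, and this bundle has first Chern class $\xi_i-\xi_j$. The product of all these classes is $\prod_{i<j}(\xi_i-\xi_j)^{2e}$. By Lemma 5.1 it contains $(\xi_1\cdots\xi_s)^{n-1}$ with a nonzero coefficient. By T1 the sections have a common zero. ∎

Products of real projective spaces carry no such integer obstruction. We recover one by treating two real vectors as the real and imaginary parts of a complex vector.

**Lemma 5.3.** Let at most $2e$ symmetric bilinear forms on $\mathbb R^n$ be given, and suppose that their quadratic forms have no common zero other than $0$. If $n\ge2er+1$, then they have $2r$ linearly independent conjugate vectors. In particular, they always have at least $\lceil n/e\rceil-2$ such vectors.

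**Proof.** Adding zero forms and passing to a subspace, assume that there are exactly $2e$ forms and that $n=2er+1$. Extend the forms complex bilinearly to $\mathbb C^n$. For every form $B$, consider the equations

$$B(z_i,z_i)=0\quad(1\le i\le r),\qquad B(z_i,z_j)=0,\quad B(z_i,\overline{z_j})=0\quad(1\le i<j\le r). \tag{4}$$

Their left sides are sections of line bundles over $(\mathbb{CP}^{n-1})^r$ with first Chern classes $2\xi_i$, $\xi_i+\xi_j$ and $\xi_i-\xi_j$, respectively. The product of all these classes is

$$\prod_{i=1}^r(2\xi_i)^{2e}\prod_{i<j}(\xi_i^2-\xi_j^2)^{2e}. \tag{5}$$

By Lemma 5.1, applied to the variables $\xi_i^2$, the second product contains $(\xi_1\cdots\xi_r)^{2e(r-1)}$ with a nonzero coefficient. Thus (5) contains $(\xi_1\cdots\xi_r)^{2er}=(\xi_1\cdots\xi_r)^{n-1}$ with a nonzero coefficient. By T1, the system (4) has a solution with every $z_i\neq0$.

Write $z_i=a_i+\sqrt{-1}\,b_i$ with $a_i,b_i\in\mathbb R^n$. The first equation in (4) gives

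$$B(a_i,b_i)=0,\qquad B(a_i,a_i)=B(b_i,b_i). \tag{6}$$

The other two give $B(z_i,a_j)=B(z_i,b_j)=0$ for $i<j$. Taking real and imaginary parts, we see that $a_1,b_1,\dots,a_r,b_r$ are conjugate.

To prove independence, fix $i$. One of $a_i,b_i$ is nonzero, so by the hypothesis and (6) some form $B$ has $B(a_i,a_i)=B(b_i,b_i)\ne0$. Apply $B(\cdot,a_i)$ and $B(\cdot,b_i)$ to any linear relation among the $2r$ vectors. By conjugacy, the coefficients of $a_i$ and $b_i$ vanish. Hence the vectors are independent.

For the last assertion take $r=\lfloor (n-1)/(2e)\rfloor$, using the empty family if $r=0$. Then $2r\ge\lfloor (n-1)/e\rfloor-1=\lceil n/e\rceil-2$. ∎

When $e$ is a power of two, the loss of two vectors can be removed by counting the solutions of one model system.

**Lemma 5.4.** Let $e$ be a power of two and let $n\ge e(s-1)+1$. Then any $2e-1$ symmetric bilinear forms on an $n$-dimensional Euclidean space have $s$ orthonormal conjugate vectors.

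**Proof.** We may assume that $s\ge2$ and $n=e(s-1)+1$. The group of signed permutations acts freely on the manifold of orthonormal $s$-frames. The quotient is a closed manifold $\mathcal F$ of dimension

$$ns-\frac{s(s+1)}2=(2e-1)\binom s2 .$$

The same group acts by conjugation on $(2e-1)$-tuples of symmetric $s\times s$ matrices with zero diagonal. This action defines a vector bundle over $\mathcal F$ of rank $\dim\mathcal F$. The off-diagonal entries $B(v_i,v_j)$ of any $2e-1$ forms define a section, whose zeros are the conjugate frames. By T2 it suffices to find one system whose section has an odd number of zeros, all nondegenerate.

Let $Z=\{1,\dots,es\}$. On the $n$-dimensional space of real polynomials of degree at most $e(s-1)$, put

$$A_h(p,q):=\sum_{\tau\in Z}\tau^hp(\tau)q(\tau),\qquad h=0,\dots,2e-1 .$$

The form $A_0$ is positive definite. We take it as the inner product, and $A_1,\dots,A_{2e-1}$ as the system.

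*The zeros.* Let $p_1,\dots,p_s$ be an orthonormal conjugate frame. Let $W_i\subseteq\mathbb R^Z$ consist of the restrictions to $Z$ of the polynomials $gp_i$ with $\deg g<e$. These polynomials have degree less than $es$, so $\dim W_i=e$. Let $T$ be multiplication by $\tau$ on $\mathbb R^Z$. Conjugacy for $A_0,\dots,A_{2e-1}$ gives

$$W_i\perp W_j,\qquad TW_i\perp W_j\qquad(i\ne j).$$

Hence $\mathbb R^Z$ is the orthogonal sum of the $W_i$, and each $W_i$ is invariant under $T$. Since $T$ is diagonal with distinct eigenvalues, $W_i$ consists of all functions supported on some set $Z_i$ of $e$ points, and the $Z_i$ partition $Z$. As $p_i\in W_i$, it is a nonzero multiple of

$$\prod_{a\in Z\setminus Z_i}(\tau-a). \tag{7}$$

Conversely, for any such partition the polynomials (7) have disjoint supports in $Z$, so after normalization they form an orthonormal conjugate frame. The zeros in $\mathcal F$ therefore correspond to the unordered partitions of $Z$ into $s$ sets of size $e$. Their number is

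$$\prod_{j=1}^s\binom{je-1}{e-1}.$$

If $e=2^b$, the last $b$ binary digits of $je-1$ are all ones. Each factor is then odd by Lucas' theorem.

*Nondegeneracy.* Let $(q_1,\dots,q_s)$ be tangent to the frame manifold at a zero, and suppose that it lies in the kernel of the derivative of the section. For $i\ne j$ put $g=q_ip_j+p_iq_j$. Then

$$\sum_{\tau\in Z}\tau^hg(\tau)=0,\qquad h=0,\dots,2e-1,$$

where the equation with $h=0$ comes from tangency. On $Z$, the function $g$ is supported in the $2e$ points of $Z_i\cup Z_j$. The corresponding Vandermonde matrix is invertible, so $g=0$ on $Z$. On $Z_j$ we have $p_i=0$ and $p_j\neq0$, so $q_i=0$ there. This holds for all $j\ne i$, so $q_i$ is a multiple of $p_i$. Tangency also gives $A_0(q_i,p_i)=0$, and hence $q_i=0$. The derivative is injective, and therefore invertible. ∎

The last lemma is the source of the upper bounds in Theorems 4.1 and 4.3. Let $S$ be a finite-dimensional real or complex inner product space. For $v=(v_0,\dots,v_{e-1})$ and $w=(w_0,\dots,w_{e-1})$ in $S^e$, define the symmetric or Hermitian forms

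$$C_h(v,w):=\sum_{a+b=h}\langle v_a,w_b\rangle. \tag{8}$$

**Lemma 5.5.** A linearly independent family in $S^e$ that is conjugate for $C_1,\dots,C_{2e-2}$ has at most $\dim S$ elements.

**Proof.** Identify $v\in S^e$ with the $S$-valued polynomial $\sum_a v_a\tau^a$ in a real variable $\tau$. Then $C_h(v,w)$ is the coefficient of $\tau^h$ in $\langle v(\tau),w(\tau)\rangle$. Let $v^1,\dots,v^s$ be the family. By hypothesis, $\langle v^i(\tau),v^j(\tau)\rangle$ does not depend on $\tau$ when $i\ne j$.

If $v^i$ is not a constant polynomial, then $|v^i(\tau)|\to\infty$ as $\tau\to\infty$. Consider the Gram matrix of the unit vectors $v^i(\tau)/|v^i(\tau)|$. Every off-diagonal entry involving a nonconstant polynomial tends to zero. The matrix therefore tends to a block diagonal matrix. One block is an identity matrix, and the other is the Gram matrix of the normalized constant members of the family. Those members are independent in $S$, so the limit is nonsingular. Thus $v^1(\tau),\dots,v^s(\tau)$ are independent in $S$ for large $\tau$. ∎

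## 6. COMPLETION OF PROOFS

**Proof of Theorem 4.1.** Let $I=[0,1]$ and $X=(-2,2)$. Let $U$ be the open unit ball of $\mathbb R^m$, and let $\mathbf U$ consist of all measurable $U$-valued controls. Write $u=(u_0,\dots,u_{m-1})$, and take $\dot x=u_0$, $x(0)=0$. In all three cases the constraint integrands are

$$\Psi_i(u):=\sum_{a+b=i}u_au_b,\qquad i=1,\dots,M+N,$$

an empty sum being zero. The cost integrands are

$$\text{(a)}\ \ \Psi_0=|u|^4-\sum_{i=M+1}^{M+N}\Psi_i,\qquad\text{(b)}\ \ \Psi_0=|u|^2,\qquad\text{(c)}\ \ \Psi_0=u_d^2+|u|^4 .$$

Assumptions A1–A3 hold. In each case $\bar u=0$ is feasible with cost zero, and every feasible control has $F_0(u)\ge\int_I|u|^4dt$. So $\bar u=0$ is the unique optimal control. All first variations vanish at $\bar u$, and hence $V=S^m$ is a critical subspace.

Give $S$ the $L_2$ inner product and use (8) with $e=m$. On $V$ we have $B_i=2C_i$ for $1\le i\le M+N$. An orthonormal basis of $S$, placed in the component $u_0$, is conjugate for all the forms. Thus $c(V)\ge\dim S$. It remains to prove the upper bounds.

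In case (a), $B_0+\sum_{i>M}B_i=0$. If two variations satisfy $(\beta)$, each term of this sum is nonpositive on them, so each term vanishes. A family satisfying $(\beta)$ is therefore conjugate. Since $2d-2\le M+N$, Lemma 5.5 gives $c_\beta(V)\le\dim S$.

In case (b), $B_0$ is positive definite. Again $2d-2\le M+N$, and Lemma 5.5 gives $c(V)\le\dim S$.

In case (c), $M+N=2d-1$ and $B_0=2C_{2d}$. A conjugate family is thus conjugate for $C_1,\dots,C_{2d}$. Since $2m-2=2d$, Lemma 5.5 gives $c(V)\le\dim S$. ∎

**Proof of Theorem 4.2.** There are $1+M+N\le2d$ forms $B_i$. If $V$ is nondegenerate, apply Lemma 5.3 to them with $e=d$.

Otherwise, adjoin the $L_2$ inner product to the system, so that the quadratic forms have no common nontrivial zero. If $M+N$ is even, the enlarged system has $2d$ forms, and Lemma 5.3 applies with $e=d$. If $M+N$ is odd, it has $2d+1$ forms, and the lemma applies with $e=d+1$. ∎

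**Proof of Theorem 4.3.** For the upper bounds take $\dim S=\lceil n/e\rceil$, and restrict $C_1,\dots,C_{2e-2}$ to an $n$-dimensional subspace of $S^e$. Since $2e-2\le k$, we obtain a system of $k$ forms after adding a zero form if necessary. By Lemma 5.5 it has at most $\lceil n/e\rceil$ independent conjugate vectors, over either field.

For the lower bounds, add a zero form if necessary so that the given system has exactly $2e-1$ forms. Together with the prescribed inner product this makes $2e$ forms. Lemma 5.3 gives (i), with mutually orthogonal nonzero vectors. Next put $s=\lceil n/e\rceil$, so that $n\ge e(s-1)+1$. Lemma 5.4 gives (ii). Lemma 5.2 gives (iii), because its vectors are nonzero and mutually orthogonal. Normalizing the vectors preserves conjugacy. ∎

## 7. CONCLUSION

Sets satisfying the hypothesis $(\beta)$ of [1] cannot be guaranteed to span more than the fraction $1/d$ of a critical subspace. That fraction is attained, up to two variations, whenever $M+N$ is even or the subspace is nondegenerate. For families whose mixed second variations all vanish, the optimal fraction has been found in every case.

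Two points remain open. When $M+N$ is odd and degenerate subspaces are allowed, we know only that the guaranteed fraction for the one-sided condition $(\beta)$ lies between $1/(d+1)$ and $1/d$. We also do not know whether $\sigma_{\mathbb R}(n,k)=\lceil n/e\rceil$ when $e$ is not a power of two. Already for $n=e+1$ and $k=2e-1$, this equality would exclude nonsingular symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^{2n-3}$, whose existence is part of the classical problem studied in [7].
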